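# The Price of Write-All for Data Management in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the static data management problem of Krick, Räcke, and Westermann, copies of a shared object are placed in an undirected network so as to minimize the sum of storage, read, and write cost. Their model requires every write to reach all copies. We ask how much this rule costs compared with arbitrary quorum strategies, in which each read only has to share a copy with each write.

Suppose that any two write quorums intersect, as in weighted voting, or that at least two fifths of the requests are reads. We show that, on every network and for all storage costs, some write-all placement costs at most $4/3$ times as much as the quorum strategy. This factor cannot be lowered below $(3+\sqrt3)/4\approx1.183$. If all writes must also use one common multicast tree, the worst-case factor is exactly $3/2$. This yields a constant factor approximation algorithm for finding a cheapest quorum strategy.

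Two further results hold for all request frequencies. If all quorums intersect pairwise, as majorities do, then a single copy is at least as cheap. If every read costs at most a $1/\Lambda$ fraction of the average write, then write-all loses a factor $1+O(1/\log\Lambda)$, and this rate is optimal.

## 1 Introduction

Replicating a shared object makes reading cheap and writing expensive. The simplest way to keep the copies consistent is the *write-all* policy: a write updates every copy, so a read may use the nearest one. Quorum strategies divide the work more freely. Each request contacts some of the copies, its *quorum*, and every read quorum intersects every write quorum. A reader recognizes the current value by its version number.

Krick, Räcke, and Westermann [10] study data management when both memory and communication have to be paid for. They give a constant factor approximation for arbitrary networks and an exact algorithm for trees. Both guarantees refer to the best write-all placement. The authors point out that their model excludes strategies that update only some copies, such as the majority technique of [13], and they accept this restriction because those strategies need time stamps.

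This leaves open whether the restriction excludes much cheaper solutions. Quorums could be tailored to the network, with each writer updating only copies that lie conveniently on its own multicast tree. We therefore ask the following questions.

- How much can an arbitrary quorum strategy save over the best write-all placement?
- Can majorities save anything?
- Can a cheapest quorum strategy be approximated efficiently?

### 1.1 The cost based model with quorums

We use the cost functions of [10]. The network is a connected undirected graph $G=(V,E)$ with storage costs $c_s:V\to\mathbb R_0^+$ and transmission costs $c_t:E\to\mathbb R_0^+$. We write $c_t(v,v')$ for the shortest path distance, $c_t(v,S)$ for the distance to a node set $S$, and $c_t(T)$ for the cost of a subgraph $T$. The cost of a minimum Steiner tree for $S$ is $\mathrm{St}(S)$.

Objects are independent, so we consider one object. Its reads and writes form sets $\mathcal R$ and $\mathcal W$ of sizes $R,W\ge1$, where requests are listed with multiplicity. A request $q$ is issued at its home $h(q)$.

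A *quorum strategy* chooses a set of nodes that hold copies. For each request $q$ it chooses a quorum $Q_q$ of these nodes and a tree $T_q$ in $G$ containing $h(q)$ and $Q_q$. It must satisfy $Q_r\cap Q_w\neq\emptyset$ for all $r\in\mathcal R$ and $w\in\mathcal W$. Its cost is $C=C_s+C_{\mathcal R}+C_{\mathcal W}$, where $C_s$ is the storage cost of the copies and
$$C_{\mathcal R}=\sum_{r\in\mathcal R}c_t(T_r),\qquad C_{\mathcal W}=\sum_{w\in\mathcal W}c_t(T_w).$$
Version numbers and control messages are free. Failures and limits on the load of a node are not modeled.

We call a strategy

- *fully intersecting* if any two of its quorums intersect, as with majorities;
- *write-intersecting* if any two write quorums intersect, the usual condition in weighted voting that lets a writer find the latest version number in its own quorum;
- *admissible* if it is write-intersecting or if $R\ge\frac23W$.

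We compare quorum strategies with two kinds of placements, each given by a nonempty set $S\subseteq V$ of nodes holding copies.

- A *write-all placement* is a solution in the model of [10]. It costs
$$c_s(S)+\sum_{r\in\mathcal R}c_t(h(r),S)+\sum_{w\in\mathcal W}\mathrm{St}(S\cup\{h(w)\}).$$
- In a *single-tree placement*, each write goes to its nearest copy and is then multicast along one common Steiner tree. It costs
$$c_s(S)+\sum_{q\in\mathcal R\cup\mathcal W}c_t(h(q),S)+W\cdot\mathrm{St}(S).$$

The respective minimum costs satisfy $\mathrm{OPT}_{\rm all}\le\mathrm{OPT}_{\rm tree}$. For a single copy the two cost functions agree. Every placement gives a write-intersecting quorum strategy of no greater cost.

### 1.2 Previous and related work

Read and write quorums go back to Gifford's weighted voting [4]. Mullender and Vitányi [11] study the same intersection requirement under the name of distributed match-making. They bound the number of messages in terms of how evenly the meeting points are spread. Golovin et al. [5] place a given quorum system in a network so as to minimize congestion. Jiménez-Peris et al. [9] compare particular quorum protocols with write-all replication in clusters.

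The closest model is the push-pull problem of Chakinala et al. [2]. Sources push updates to node sets, sinks pull from node sets, and the sets of a sink and a source must intersect whenever the sink is interested in that source. This allows more general interest patterns than ours, but the objective counts only communication. For multicast costs they give an exact algorithm on trees and a randomized $O(\log|V|)$-approximation in general. For metric unicast costs they obtain a constant factor when interests are identical or disjoint.

Single-tree placements are those that satisfy the first of the two conditions defining restricted placements in [10]. Claim 2 of that paper shows $\mathrm{OPT}_{\rm tree}\le2\,\mathrm{OPT}_{\rm all}$, even with a minimum spanning tree as the common tree. Computing $\mathrm{OPT}_{\rm tree}$ is the connected facility location problem; see Swamy and Kumar [12]. Grandoni and Rothvoß [6] give a randomized $3.19$-approximation for it.

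Our proofs use several known ideas. Sampling requests at a rate of order $1/W$ comes from Gupta, Kumar, and Roughgarden [7]. Bounding the distance to a sample along a tour of a tree comes from the core detouring method of Eisenbrand et al. [3]. Claim 7 is a form of the diversity coloring of trees by Jiang and Bruck [8]. The logarithmic rate in Section 3 and the weighted binary tree in its lower bound are modeled on the analysis of the $k$-Steiner ratio by Borchers and Du [1].

### 1.3 New results

We know of no earlier worst-case comparison of write-all placements with arbitrary quorum strategies under multicast and storage costs. Our main result, proved in Section 2, is that every admissible quorum strategy of cost $C$ satisfies
$$\mathrm{OPT}_{\rm all}\le\tfrac43\,C\qquad\text{and}\qquad\mathrm{OPT}_{\rm tree}\le\tfrac32\,C .$$
The second factor is tight. It improves the factor $2$ of [10] for using a common Steiner tree, and it holds against a larger class of strategies. For the first factor we prove a lower bound of $(3+\sqrt3)/4$. We do not determine its exact value.

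Some assumption such as admissibility is necessary. For unrestricted strategies and $\mu=W/R\ge1$, the worst-case value of $\mathrm{OPT}_{\rm all}/C$ lies between $\frac{\mu+1}2$ and $\frac{\mu+1}2+\frac1{8\mu}$. Fully intersecting strategies, in contrast, are never cheaper than a single copy. We also obtain a randomized $4.79$-approximation for the cheapest quorum strategy, for all request frequencies.

Section 3 treats strategies in which every read costs at most a $1/\Lambda$ fraction of the average write, where $\Lambda>1$. Here $\mathrm{OPT}_{\rm all}\le(1+12/\ln\Lambda)\,C$. The order $1/\log\Lambda$ is attained on series-parallel networks.

## 2 The bounds for arbitrary networks

Fix a quorum strategy. Root each tree $T_q$ at $h(q)$, and let $d_q$ denote distance inside $T_q$. For any two requests $q,q'$ with intersecting quorums, including $q=q'$, fix a *meeting point* $y(q,q')=y(q',q)\in Q_q\cap Q_{q'}$. All placements constructed in our upper bounds consist of meeting points, so their storage cost is at most $C_s$.

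We will route requests through the trees of other requests. The following quantities measure the resulting traffic. For independent uniformly random writes $u,u'$, let
$$A_{\mathcal R}=\sum_{r\in\mathcal R}\mathbf E\,d_r\big(h(r),y(r,u)\big),\qquad B_{\mathcal R}=\sum_{r\in\mathcal R}\mathbf E\,d_r\big(y(r,u),y(r,u')\big).$$
Define $A_{\mathcal W}$ and $B_{\mathcal W}$ by exchanging reads and writes. For $\theta\ge0$, put
$$g(\theta)=\max_{0\le p\le1}\big(p+2\theta p(1-p)\big)=\begin{cases}1&\text{if }\theta\le\frac12,\\[2pt]1+\dfrac{(2\theta-1)^2}{8\theta}&\text{if }\theta\ge\frac12.\end{cases}$$
This function is nondecreasing, with $g(1)=\frac98$ and $g(\frac32)=\frac43$.

**Lemma 1** *For every $\theta\ge0$, we have $A_{\mathcal R}+\theta B_{\mathcal R}\le g(\theta)\,C_{\mathcal R}$ and $A_{\mathcal W}+\theta B_{\mathcal W}\le g(\theta)\,C_{\mathcal W}$.*

**Proof.** Let $e$ be an edge of $T_r$, and let $p$ be the probability that $y(r,u)$ lies below $e$. This edge contributes $p\,c_t(e)$ to $A_{\mathcal R}$ and $2p(1-p)\,c_t(e)$ to $B_{\mathcal R}$. Summing gives the first inequality. The second is symmetric. ■

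### 2.1 Single copies

We begin with the cases in which no replication is needed.

**Theorem 2** *For every fully intersecting strategy of cost $C$, some placement with a single copy costs at most $C$.*

**Proof.** We prove a slightly more general statement for later use.

**Lemma 3** *Let $\mathcal F$ be a nonempty set of requests with pairwise intersecting quorums. There are meeting points $x_u\in Q_u$, for $u\in\mathcal F$, such that a uniformly random $u\in\mathcal F$ satisfies*
$$\mathbf E\sum_{q\in\mathcal F}c_t(h(q),x_u)\le\sum_{q\in\mathcal F}c_t(T_q).$$

**Proof.** For an edge $e$ of $T_u$, let $p_e$ be the fraction of requests $q\in\mathcal F$ for which $y(u,q)$ lies below $e$. The edges with $p_e>\frac12$ form a possibly empty path starting at the root. Choose for $x_u$ a point $y(u,q)$ that lies below all of them. Then
$$\frac1{|\mathcal F|}\sum_{q\in\mathcal F}\Big(d_u\big(h(u),y(u,q)\big)+d_u\big(y(u,q),x_u\big)\Big)\le c_t(T_u).\tag{1}$$
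Indeed, if $x_u$ lies below $e$, the coefficient of $c_t(e)$ on the left is $p_e+(1-p_e)=1$. Otherwise it is $2p_e\le1$.

Now sum the inequality
$$c_t(h(q),x_u)\le d_q\big(h(q),y(u,q)\big)+d_u\big(y(u,q),x_u\big)$$
over all pairs $(u,q)$ and divide by $|\mathcal F|$. After exchanging the names $u$ and $q$ in the first term, the right side is the sum over $u$ of the left sides of (1). ■

The theorem is the case $\mathcal F=\mathcal R\cup\mathcal W$. ■

**Theorem 4** *Let $\mu=W/R\ge1$, and consider a quorum strategy of cost $C$.*

*(a) Some placement with a single copy costs at most $\big(\frac{\mu+1}2+\frac1{8\mu}\big)C$. For every rational $\mu\ge1$, there are an instance and a strategy with $\mathrm{OPT}_{\rm all}=\frac{\mu+1}2\,C>0$.*

*(b) If the strategy is admissible, some placement with a single copy costs at most $\frac43C$.*

**Proof.** Let $\lambda=1/\mu$. Choose a read $r^*$ and a write $u$ independently and uniformly, and place the copy on $y(r^*,u)$. A read $r$ travels in $T_r$ to $y(r,u)$ and continues in $T_u$. A write $w$ travels in $T_w$ to $y(r^*,w)$ and continues in $T_{r^*}$. In expectation, the reads pay at most $A_{\mathcal R}+\lambda B_{\mathcal W}$ and the writes at most $A_{\mathcal W}+\mu B_{\mathcal R}$. By Lemma 1, some single copy costs at most
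$$C_s+g(\mu)\,C_{\mathcal R}+g(\lambda)\,C_{\mathcal W}.\tag{2}$$
Since $g(\lambda)\le g(\mu)=\frac{\mu+1}2+\frac1{8\mu}$, this proves the upper bound in (a).

For the lower bound, take one edge of cost $1$ with free storage. Put half of the reads and half of the writes at each end. Writing locally and reading both ends costs $R$. The best write-all placement costs $\min\{W,(R+W)/2\}=\frac{\mu+1}2R$.

For $\lambda\ge\frac23$, part (b) follows from (2). Otherwise the strategy is write-intersecting. Apply Lemma 3 to $\mathcal F=\mathcal W$ and place the copy on $x_u$. A read $r$ reaches it at cost at most $c_t(T_r)+c_t(T_u)$. Hence some single copy costs at most
$$C_s+C_{\mathcal R}+(1+\lambda)\,C_{\mathcal W}.\tag{3}$$
This settles the case $\lambda\le\frac13$.

For $\frac13<\lambda<\frac23$, average (2) and (3) with weights $3\lambda-1$ and $2-3\lambda$. The coefficient of $C_{\mathcal R}$ becomes
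$$1+\frac{(3\lambda-1)(2-\lambda)^2}{8\lambda}=\frac43-\frac{(3\lambda-2)^2(3-\lambda)}{24\lambda}\le\frac43 .$$
The coefficient of $C_{\mathcal W}$ is at most $g(\lambda)+\lambda(2-3\lambda)$. This is at most $1+\frac13$ for $\lambda\le\frac12$, and at most $\frac{49}{48}+\frac14<\frac43$ for $\frac12\le\lambda<\frac23$. ■

### 2.2 Write-all placements

When reads dominate, we keep a sample of the copies in the quorum of one random write. Every other writer keeps its own tree and reaches the sampled copies through read trees. The sampling rate balances these detours against the distance from the readers to the sample.

**Theorem 5** *Every admissible quorum strategy of cost $C$ satisfies $\mathrm{OPT}_{\rm all}\le\frac43C$. The factor cannot be replaced by a number smaller than $(3+\sqrt3)/4$, even for write-intersecting strategies with $R\ge W$.*

**Proof.** The following lemma provides the sample. A *token* is an item located at a node, and several tokens may share a node.

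**Lemma 6** *Let $T$ be a tree with distance function $d$ that carries at least $2W$ tokens. There is a random nonempty set of tokens that contains each token with probability $\frac1{2W}$ and whose set $S$ of locations satisfies*
$$\mathbf E\sum_{\text{tokens }y}d(y,S)\le W\cdot c_t(T).$$

**Proof.** Put $k=2W$ and root $T$ arbitrarily. We use a coloring in the manner of [8] and include its proof.

**Claim 7** *The tokens can be colored with $k$ colors so that every ball around a node that contains $m$ tokens contains $\min\{k,m\}$ colors.*

**Proof.** Process the tokens in nondecreasing order of distance from the root. Give the current token $y$ a color whose nearest earlier token is as far from $y$ as possible. An unused color has distance $\infty$. We show by induction that the claim holds for the processed tokens.

Consider a ball with center $v$ and radius $t$ that contains $y$. Let $a$ be the lowest common ancestor of $v$ and $y$, and let $s=t-d(v,a)\ge d(a,y)$. We compare this ball with the ball of radius $s+d(a,y)$ around $y$. A processed token $z$ in the subtree of $a$ has $d(a,z)\le d(a,y)\le s$, so it lies in both balls. A token $z$ outside this subtree lies in either ball exactly when $d(a,z)\le s$. Thus the two balls contain the same processed tokens.

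If some color is missing from the ball before $y$ is colored, the color given to $y$ is therefore a missing one. This maintains the claim. ■

Choose a uniformly random color class. It is nonempty, since the whole tree is a ball. If $m_t$ tokens lie within distance $t$ of a token $y$, then
$$\Pr[d(y,S)>t]=1-\min\{k,m_t\}/k .$$
Among any $k$ distinct tokens, at least this fraction is farther than $t$ from $y$. Integrating over $t$ shows that $\mathbf E\,d(y,S)$ is at most the average distance from $y$ to any $k$ distinct tokens.

Number the tokens $y_i$ cyclically in depth-first order, so that the tokens below each edge are consecutive. For $y_i$, use the $k$ tokens $y_{i+j}$ with $-W<j\le W$. For fixed $j$, an edge separates $y_i$ from $y_{i+j}$ for at most $2|j|$ indices $i$. Therefore
$$\sum_i\mathbf E\,d(y_i,S)\le\frac1{2W}\sum_{j=-W+1}^{W}2|j|\cdot c_t(T)=W\cdot c_t(T).\qquad■$$

By Theorem 4(b), we may assume $R\ge W$. Choose a uniformly random write $u$. For each read $r$, put three tokens on $y(r,u)$ in $T_u$, and let $S$ be given by Lemma 6. Call $r$ *selected* if one of its tokens is sampled. For every fixed $u$, this has probability at most $\frac3{2W}$.

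A read $r$ goes to $y(r,u)$ and continues in $T_u$ to $S$. The expected read cost is at most
$$A_{\mathcal R}+\tfrac W3\,\mathbf E\,c_t(T_u)=A_{\mathcal R}+\tfrac13C_{\mathcal W}.$$

A write $w$ uses $T_w$ and, for every selected $r$, the path in $T_r$ from $y(r,w)$ to $y(r,u)$. This subgraph is connected and contains $h(w)$ and $S$. The expected write cost is at most
$$C_{\mathcal W}+\frac3{2W}\sum_{w}\sum_r\mathbf E\,d_r\big(y(r,w),y(r,u)\big)=C_{\mathcal W}+\tfrac32B_{\mathcal R}.$$
By Lemma 1, the expected total is at most $C_s+\frac43C_{\mathcal R}+\frac43C_{\mathcal W}$.

For the lower bound, fix a rational $\beta\in(0,\frac12)$ and take a cycle $z,v_0,m,v_1$. The two edges at $z$ cost $1$ each, and the two edges at $m$ cost $\beta$ each. Each $v_i$ issues $W/2$ writes and $m$ issues $\beta W$ reads, where $W$ is chosen to make these numbers integral. Node $z$ issues $M$ reads. Storage costs $M$ on $m$ and is free elsewhere.

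Give the writes at $v_i$ the quorum $\{v_i,z\}$, the reads at $m$ the quorum $\{v_0,v_1\}$, and the reads at $z$ the quorum $\{z\}$. This strategy is write-intersecting and costs $(1+2\beta^2)W$.

For large $M$ we have $R\ge W$, and an optimal write-all placement contains $z$ but not $m$. It costs $(1+\beta+\beta^2)W$ if it contains at most one of $v_0,v_1$, and $(1+2\beta+\beta^2)W$ if it contains both. As $\beta\to(\sqrt3-1)/2$,
$$\frac{1+\beta+\beta^2}{1+2\beta^2}\longrightarrow\frac{3+\sqrt3}4 .\qquad■$$

### 2.3 Single-tree placements

Now the writers may no longer keep their own trees for the multicast. Each writer uses its tree only to reach a suitably chosen read tree, through which it crosses to the common tree.

**Theorem 8** *Every admissible quorum strategy of cost $C$ satisfies $\mathrm{OPT}_{\rm tree}\le\frac32C$. The factor is optimal, even if storage is free and the strategy is itself a write-all placement.*

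**Proof.** Each write tree has two roles. It carries its own writer to a meeting point, and it may supply the common tree. The next lemma bounds both costs together.

**Lemma 9** *Let $T$ be a tree in $G$ with root $h$ and distance function $d$ that carries at least $W$ tokens. There are numbers $\kappa(y)\in[0,\frac1W]$, one for each token and summing to $1$, and a nonempty set $S$ of token locations such that*
$$\sum_y\kappa(y)\,d(h,y)+\mathrm{St}(S)+\frac2W\sum_yd(y,S)\le\tfrac32\,c_t(T).\tag{4}$$

**Proof.** Give each token weight $1/W$, so that the total weight is at least $1$. Consider the nodes whose subtree misses less than $\frac12$ of weight. They include the root and are closed under taking ancestors. No two of them have disjoint subtrees. Thus they form a path from $h$ to some node $v$, which we call the *stem*.

Tokens in the subtree of $v$ are *inner*, and the others are *outer*. The outer tokens have total weight $\sigma<\frac12$. A *branch* is the subtree of a child of $v$ together with its edge to $v$. By the choice of $v$, the weight outside any one branch is at least $\frac12$.

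We first choose $\kappa$ so that it equals $1/W$ on every outer token and has mass at most $\frac12$ in every branch. Start from the token weights, and scale each branch of weight above $\frac12$ down to $\frac12$. The total remains at least $1$. This is clear if no branch or at least two branches are scaled. If exactly one is scaled, the weight outside it supplies the other half. Now decrease the values on inner tokens until the total is $1$.

Next we distribute an additional mass $\eta$, of total $\sigma$, over the locations of inner tokens so that $\kappa+\eta$ has mass at most $\frac12$ in every branch. If a token lies on $v$, put all of $\eta$ there. Otherwise at least two branches contain tokens, since a sole such branch would have only the weight $\sigma<\frac12$ outside it. These branches have room for a total mass of at least $1$, of which $\kappa$ uses $1-\sigma$. So $\eta$ fits.

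Let $S_1$ be the set of all token locations and $S_2$ the set of inner token locations. Bound $\mathrm{St}(S_i)$ by the subtree of $T$ spanning $S_i$. Bound the distance from an outer token to $S_2$ by its expected distance to a location drawn from $\eta/\sigma$. (If $\sigma=0$, there are no outer tokens.) The coefficient of $c_t(e)$ on the left of (4) is then at most the following.

| Edge $e$ | $S=S_1$ | $S=S_2$ |
|---|---|---|
| on the stem, with weight $x$ not below $e$ | $(1-x)+1$ | $(1-x)+2x$ |
| neither on the stem nor in a branch, with weight $x\le\sigma$ below $e$ | $x+1$ | $x+2x$ |
| in a branch of $\kappa$-mass $x$ and $\eta$-mass $x'$ | $x+1$ | $x+1+2x'$ |

The averages of the three rows are $\frac32$, $\frac12+2x$, and $1+x+x'$. Each is at most $\frac32$, so $S_1$ or $S_2$ satisfies (4). ■

By Theorem 4(b), we may again assume $R\ge W$. For every write $w$, apply Lemma 9 to $T_w$ with one token on $y(r,w)$ for each read $r$. This gives numbers $\kappa_w(r)$ and a set $S_w$. Place the copies on $S_u$ for a uniformly random write $u$. For reads $r$ and writes $w$, we have
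$$\begin{aligned}
c_t(h(r),S_u)&\le d_r\big(h(r),y(r,u)\big)+d_u\big(y(r,u),S_u\big),\\
c_t(h(w),S_u)&\le\sum_r\kappa_w(r)\Big(d_w\big(h(w),y(r,w)\big)+d_r\big(y(r,w),y(r,u)\big)+d_u\big(y(r,u),S_u\big)\Big).
\end{aligned}$$

Sum these bounds over all requests and add $W\cdot\mathrm{St}(S_u)$. Since $\kappa_w(r)\le1/W$, the distances in read trees have expected total at most $A_{\mathcal R}+B_{\mathcal R}\le\frac98C_{\mathcal R}$. Each term $d_u(y(r,u),S_u)$ has coefficient $1+\sum_w\kappa_w(r)\le2$. Hence the remaining terms have expected total at most
$$\sum_w\Big(\sum_r\kappa_w(r)\,d_w\big(h(w),y(r,w)\big)+\mathrm{St}(S_w)+\frac2W\sum_rd_w\big(y(r,w),S_w\big)\Big)\le\tfrac32C_{\mathcal W}.$$
Thus $\mathrm{OPT}_{\rm tree}\le C_s+\frac98C_{\mathcal R}+\frac32C_{\mathcal W}$.

For the lower bound, join two nodes $z,z'$ by $W$ internally disjoint paths of two unit edges each. Storage is free, each midpoint issues one write, and $z,z'$ issue enough reads to force a copy on both. The write-all placement $\{z,z'\}$ costs $2W$. A single-tree placement with copies on $j$ midpoints costs $W\cdot\max\{2,j+1\}+W-j\ge3W-1$. The ratio tends to $\frac32$ as $W$ grows. ■

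**Corollary 10** *An $\alpha$-approximation for connected facility location gives a $\frac32\alpha$-approximation for the cheapest quorum strategy, and also for the cheapest write-intersecting strategy. In particular, with the requests given as a list, both problems have randomized polynomial time algorithms of expected ratio at most $4.79$.*

**Proof.** In connected facility location one minimizes the opening cost of a facility set $S$, plus the distances from the clients to $S$, plus a given multiple $M\ge1$ of the cost of a tree connecting $S$. With the requests as clients and $M=W$, the optimum is $\mathrm{OPT}_{\rm tree}$. Every solution gives a write-intersecting strategy of no greater cost.

Theorem 8 therefore proves the claim for write-intersecting strategies, and for unrestricted strategies when $R\ge W$. The unrestricted problem is symmetric in reads and writes, so for $R<W$ we exchange their roles. The numerical bound uses $\alpha=3.19$ from [6]. ■

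## 3 The bounds for cheap reads

In the example of Theorem 5, some reads cost about as much as a write. In a widely replicated system, reads are local while writes cross the whole network. We show that the advantage of quorums then vanishes, though only at a logarithmic rate.

### 3.1 The upper bound

**Theorem 11** *Consider any quorum strategy, and let $a=C_{\mathcal W}/W>0$ be its average write cost. Suppose that every read tree costs at most $b=a/\Lambda$, where $\Lambda>1$. Then*
$$\mathrm{OPT}_{\rm all}\le C_s+C_{\mathcal R}+\Big(1+\frac{12}{\ln\Lambda}\Big)C_{\mathcal W}.$$

**Proof.** By continuity we may assume that all edge costs are positive. For a uniformly random write $u$, place copies on $Y_u=\{y(r,u):r\in\mathcal R\}$. Neither the storage cost nor the cost of any read increases. To serve a write $w$, we combine the part of $T_u$ near the readers with the part of $T_w$ far from them.

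Regard each edge $e$ as a segment of length $c_t(e)$. For a point $x$ of the network, let $\varphi(x)$ be its distance to the nearest home of a read. On every edge, $\varphi$ is piecewise linear with slopes $\pm1$. Hence the number $n_w(t)$ of points of $T_w$ with $\varphi=t$ is finite, and
$$\int_0^\infty n_w(t)\,dt=c_t(T_w).\tag{5}$$
Let $N_w(t)$ and $F_w(t)$ be the parts of $T_w$ on which $\varphi\le t$ and $\varphi\ge t$, respectively. Their lengths satisfy $|N_w(t)|+|F_w(t)|=c_t(T_w)$.

**Lemma 12** *For all writes $u,w$ and all $t\ge b$,*
$$\mathrm{St}(Y_u\cup\{h(w)\})\le|N_u(t)|+|F_w(t)|+4t\,\big(n_u(t)+n_w(t)+1\big).$$

**Proof.** Let $P=N_u(t)\cup F_w(t)\cup\{h(w)\}$. Every meeting point of a read $r$ is within distance $b\le t$ of $h(r)$. Therefore $P$ contains $Y_u$.

Each component of $N_u(t)$ contains a point with $\varphi=t$ or is all of $T_u$. Each component of $F_w(t)$ contains a point with $\varphi=t$, because $T_w$ is connected and has a point with $\varphi\le t$. So $P$ has at most $n_u(t)+n_w(t)+2$ components.

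A point with $\varphi\le t$ is within distance $t$ of some $h(r)$, and hence within $2t$ of both $y(r,u)$ and $y(r,w)$. It follows that every point of $T_w$ is within $2t$ of $P$, and every point of $P$ is within $2t$ of $T_w$.

Suppose that the components of $P$ could be divided into two nonempty classes at distance more than $4t$. The closed $2t$-neighborhoods of the classes would be disjoint, would cover $T_w$, and would both meet $T_w$. This is impossible, since $T_w$ is connected.

Thus $P$ can be made connected by adding at most $n_u(t)+n_w(t)+1$ paths of length at most $4t$. Discarding the edges that are only partly covered leaves a connected subgraph of $G$ containing $Y_u$ and $h(w)$. ■

Sum Lemma 12 over $w$ and average over $u$. The near and far parts add up to $C_{\mathcal W}$. So, for every $t\ge b$, the expected write cost is at most
$$C_{\mathcal W}+8t\sum_wn_w(t)+4tW .$$
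Average this bound over $t\in[b,a]$ with density $1/(t\ln\Lambda)$. By (5), the second term has mean at most $8C_{\mathcal W}/\ln\Lambda$. The third has mean at most $4aW/\ln\Lambda=4C_{\mathcal W}/\ln\Lambda$. ■

### 3.2 The lower bound

**Theorem 13** *For every integer $L\ge1$ there are a series-parallel instance with $R\ge W$ and a write-intersecting strategy of cost $C$ that satisfies the hypothesis of Theorem 11 with $\Lambda=(L+5)2^L$, such that*
$$\mathrm{OPT}_{\rm all}\ge\Big(1+\frac3{8L+41}\Big)C .$$

**Proof.** Let $H$ be a complete binary tree with $n=2^L$ leaves. A leaf has *height* $0$, and the height of an inner node is the number of leaves below it. An edge costs the difference of the heights of its ends. The lowest level of edges costs $2n$ in total, and each of the other $L-1$ levels costs $n$. Form $H^+$ by attaching a new node $z_\ell$ to each leaf $\ell$ with an edge of cost $4$. The total cost of $H^+$ is $a=(L+5)n$.

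The network consists of two copies of $H^+$ that share only the nodes $z_\ell$. Write $H_0,H_1$ for the two copies of $H$, and $v_0,v_1$ for the copies of a node $v$ of $H$. For each leaf $\ell$, add an edge $\ell_0\ell_1$ of cost $1$, called a *rung*. By induction on the depth, this network is series-parallel with the two roots as terminals.

Each root issues four writes, each $\ell_0$ issues one read, and each $z_\ell$ issues $M$ reads. Storage is free on the nodes $\ell_0,\ell_1,z_\ell$ and costs $M$ elsewhere, where $M$ is large.

The quorum strategy uses all free nodes. A write updates the copies in its own copy of $H^+$. The read at $\ell_0$ uses the quorum $\{\ell_0,\ell_1\}$, and the reads at $z_\ell$ use $\{z_\ell\}$. This strategy is write-intersecting. Every read costs at most $1$, every write costs $a$, and $C=8a+n$.

**Claim 14** *A tree $T$ in the network that contains the root of $H_0$, all nodes $z_\ell$, and $m$ leaves of $H_1$ costs at least $a+m$. The same holds with $H_0$ and $H_1$ exchanged.*

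**Proof.** Project the network onto $H^+$ by identifying $v_0$ with $v_1$ for every $v$. The image of $T$ covers $H^+$. Hence the *excess* $c_t(T)-a$ is the cost of the rungs in $T$ plus the cost of those edges of $H^+$ whose two preimages both lie in $T$.

Call a node $v$ of $H$ *topmost* if $v_1\in T$ but no proper ancestor of $v_1$ in $H_1$ lies in $T$. The subtrees of the topmost nodes are disjoint and cover the $m$ leaves. It suffices to find, in each such subtree, an excess of at least its number of leaves.

Let $v$ be topmost. The part of the network that projects onto the subtree of $v$ in $H^+$ is attached to the rest only at $v_0$ and $v_1$. The tree $T$ contains no edge from $v_1$ to its parent. So the path in $T$ from $v_1$ to the root of $H_0$ stays in this part until it reaches $v_0$.

If $v$ is a leaf, this subpath uses the rung or both edges at $z_v$, which gives excess at least $1$. Otherwise it projects to a closed walk from $v$ that visits a leaf. Every edge between $v$ and this leaf is traversed twice. Both of its preimages are used, since the subpath is simple. The excess is then at least the height of $v$, which is the number of leaves below $v$. ■

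For large $M$, an optimal write-all placement consists of all nodes $z_\ell$ and some number $m$ of leaves of $H_0$ and $H_1$. By Claim 14, its writes cost at least $8a+4m$. At least $n-m$ rungs carry no copy, and the read on each of them costs at least $4$. Thus $\mathrm{OPT}_{\rm all}\ge8a+4n$, and
$$\frac{\mathrm{OPT}_{\rm all}}{C}\ge\frac{8a+4n}{8a+n}=1+\frac3{8L+41}.\qquad■$$

Since $L\le\log_2\Lambda$, the order of the error term in Theorem 11 is optimal.
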